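# LOCAL BOUNDEDNESS OF OPERATORS THAT ARE MONOTONE IN FEW DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $\langle x,x^*\rangle$ is the pairing between them. When $X=\mathbb R^n$, we assume $n\ge2$ and identify $X^*$ with $X$. A *set of directions* is a union $\Lambda$ of lines through the origin of $X$, and directions are counted by counting these lines.

We call a multivalued mapping $T:X\to X^*$ a *$\Lambda$-monotone operator* if

$$\langle x-y,\,x^*-y^*\rangle\ge0\quad\text{whenever } x^*\in T(x),\ y^*\in T(y),\ x-y\in\Lambda. \tag{1.1}$$

The choice $\Lambda=X$ gives the usual monotone operators. We always assume that the domain $D(T)=\{x\mid T(x)\ne\emptyset\}$ is open. The operator is *locally bounded* if each point of $D(T)$ has a neighborhood $U$ for which $T(U)$ is bounded. A *selection* of $T$ is a mapping $f$ on $D(T)$ with $f(x)\in T(x)$.

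Kato [12] proved local boundedness for monotone operators that are *hemibounded*, that is, bounded on compact line segments. He had found in [11] that this hypothesis can be dropped in $\mathbb R^n$, and Rockafellar [19] showed that it can be dropped in every Banach space. Later extensions, such as [5] and [22], weaken the assumptions on the space or on the point, but retain the monotonicity inequality for all pairs $x,y$.

Like hemiboundedness, monotonicity is tested one line at a time. We ask on how many lines it is needed: *for which $\Lambda$ are the $\Lambda$-monotone operators locally bounded?* For measurable operators in $\mathbb R^n$ the answer is a condition of linear algebra. For arbitrary operators in the plane it is a condition of arithmetic.

We say that $T$ is *continuous* at $x$ if the diameter of $T(B(x,r))$ tends to $0$ with $r$. We say that it is *differentiable* at $x$ if $T(x)=\{x^*\}$ and, for some matrix $L$, one has $y^*=x^*+L(y-x)+o(|y-x|)$ uniformly in $y^*\in T(y)$. A set is *$(n-1)$-rectifiable* if countably many Lipschitz images of $\mathbb R^{n-1}$ cover it, apart from a set of Hausdorff measure $\mathcal H^{n-1}$ zero.

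**THEOREM 1.** *For a set of directions $\Lambda\subset\mathbb R^n$, the following are equivalent.*

(a) *$\Lambda$ is not contained in the union of two hyperplanes through the origin.*

(b) *Every $\Lambda$-monotone operator with a Lebesgue measurable selection is locally bounded.*

(c) *Every such operator is differentiable almost everywhere in its domain.*

(d) *Every such operator is continuous (in particular, single-valued) at all points of its domain outside an $(n-1)$-rectifiable set.*

Condition (a) is the *complement property* of Balan, Casazza and Edidin [3]. They showed that it holds exactly when each vector $x$ is determined up to sign by the numbers $|\langle v,x\rangle|$, $v\in\Lambda$.

**COROLLARY 1.1.** *Assertions* (b), (c), (d) *hold for any $2n-1$ directions of which every $n$ are independent, and they fail for every set of fewer than $2n-1$ directions. They hold in a space of real matrices if $\Lambda$ consists of the matrices of rank at most one.*

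With fewer directions, Kato's hypothesis is no longer redundant, and one can say exactly what it contributes. Put

$$\delta(\Lambda)=\max_{b\ne0}\ \operatorname{codim}\operatorname{span}(\Lambda\setminus b^\perp). \tag{1.2}$$

Thus (a) means that $\delta(\Lambda)=0$. Hemiboundedness is the case $k=1$ of the next statement.

**COROLLARY 1.2.** *Let $1\le k<n$. Consider the $\Lambda$-monotone operators $T$ in $\mathbb R^n$ that have a Borel selection and are bounded on each compact subset of $D(T)$ lying in a $k$-dimensional affine subspace. All of them are locally bounded if and only if $\delta(\Lambda)\le k$. The least number of directions for which this can happen is $2n-1-k$.*

The theorems of Kato and Rockafellar assume no measurability, so one would like to remove it here. In the plane we determine when this is possible. By Theorem 1, at least three directions are needed. A change of variables $T\mapsto L^{\mathsf T}TL$ moves any three to $(1,0)$, $(0,1)$, $(1,1)$. Recall that a *derivation* of $\mathbb R$ is an additive function $d:\mathbb R\to\mathbb R$ satisfying

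$$d(st)=s\,d(t)+t\,d(s). \tag{1.3}$$

**THEOREM 2.** *Let $\Lambda\subset\mathbb R^2$ contain $(1,0)$, $(0,1)$ and $(1,1)$, and let $S=\{s\mid(1,s)\in\Lambda\}$. Every $\Lambda$-monotone operator, measurable or not, is locally bounded if and only if*

(i) *$S$ generates $\mathbb R$ as a field, and*

(ii) *there is no nonzero derivation $d$ for which $d(s)/(1+s^2)$ is bounded below on $S$.*

**COROLLARY 2.1.** *Conditions* (i) *and* (ii) *hold if $S$ contains a Borel set of positive Hausdorff dimension. They also hold for some compact sets $S$ of dimension zero, while they fail for some uncountable compact sets $S$.*

**COROLLARY 2.2.** *Let $\Lambda\subset\mathbb R^n$ contain the basis vectors $e_i$ and the sums $e_i+e_j$. If each set $\{s\mid e_i+se_j\in\Lambda\}$, $i<j$, satisfies* (i) *and* (ii)*, then every $\Lambda$-monotone operator is locally bounded. On the other hand, for any countable set of directions $\Lambda\subset\mathbb R^n$, some $\Lambda$-monotone operator is unbounded on every ball.*

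Without measurability, then, a closed set of directions of dimension zero can suffice in any $\mathbb R^n$, but a countable set cannot. For $n\ge3$ we do not obtain a necessary and sufficient condition of this kind.

Section 2 extends the implication from (a) to (b) to separable Banach spaces, when $\Lambda$ is a countable union of closed subspaces and measurability is taken in the sense of Baire. Sections 3 and 4 contain the proofs of the results stated above.

For $\Lambda=\mathbb R^n$, assertion (c) is Mignot's theorem [17], and (d) is due to Zajíček [23], who needs no exceptional null set. Alberti and Ambrosio [1] treat both, together with the estimate (3.2) below. Our proofs of (c) and (d) combine that estimate, now obtained from finitely many directions, with results on elliptic systems from [2], [6] and [9].

Two earlier lines of work on restricted directions are close to ours. Functions that are convex along $n$ independent directions are locally Lipschitzian (see [15]), so for gradients $n$ directions are enough. Balogh, Calogero and Pini [4] prove local boundedness for everywhere defined maximal operators that are monotone along the horizontal lines of the Heisenberg group. Neither work classifies the admissible directions for general operators.

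## 2. A BOUNDEDNESS THEOREM IN BANACH SPACES

Sums of subspaces below are algebraic sums, with no closure taken.

**THEOREM 3.** *Let $X$ be a separable Banach space, and let $\Lambda$ be the union of finitely or countably many closed subspaces $V_i$. Suppose that for every partition of the indices into two sets $I$ and $J$,*

$$\sum_{i\in I}V_i=X\qquad\text{or}\qquad\sum_{i\in J}V_i=X. \tag{2.1}$$

*Then a $\Lambda$-monotone operator is locally bounded whenever it has a selection $f$ for which $\|f\|$ has the Baire property. If there are finitely many $V_i$ and all sums of them are closed, condition* (2.1) *is also necessary for this conclusion.*

For example, on $X=E\times E$ it suffices to have monotonicity along $E\times\{0\}$, along $\{0\}\times E$, and along the diagonal. No two of these three suffice.

We need one lemma.

**LEMMA 1.** *Let $U$ be an open ball about the origin of a Banach space $V$. Let $g_k:U\to V^*$ be monotone mappings with $\sup_k\|g_k(0)\|=\infty$. Then the set of $u\in U$ with $\sup_k\|g_k(u)\|=\infty$ is nonmeager.*

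*Proof.* Otherwise, both sequences $g_k(u)$ and $g_k(-u)$ are bounded for all $u$ in a comeager subset of $U$. Since

$$\langle u,g_k(-u)\rangle\le\langle u,g_k(0)\rangle\le\langle u,g_k(u)\rangle,$$

the Banach–Steinhaus theorem shows that $g_k(0)$ is bounded, a contradiction. ∎

*Proof of Theorem 3.* Assume $X\ne\{0\}$. For a finite set $J$ of indices, give $W_J=\sum_{i\in J}V_i$ the quotient norm from $\prod_{i\in J}V_i$. This makes it a separable Banach space. By the open mapping theorem, either $W_J=X$ with an equivalent norm, or $W_J$ is meager in $X$.

We may suppose that the family is finite. Indeed, if no finite subfamily satisfied (2.1), König's lemma would give a partition of all the indices such that every finite sum taken from one class is proper. Both sums in (2.1) would then be meager.

Suppose now that $x_k\to x_0\in D(T)$, $x_k^*\in T(x_k)$, and $\|x_k^*\|\to\infty$. Choose $r>0$ so that the balls of radius $r$ about $x_0$ and all the $x_k$ lie in $D(T)$. For $\|z\|<r$ define

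$$F_k(0)=x_k^*,\qquad F_k(z)=f(x_k+z)\quad(z\ne0).$$

Each $F_k$ is $\Lambda$-monotone, and the set

$$Z=\{z\mid\|z\|<r,\ \sup\nolimits_k\|F_k(z)\|=\infty\}$$

contains $0$.

The restriction of $\|f\|$ to some comeager set $G\subset D(T)$ is continuous [13, Theorem 8.38]. If $z\ne0$, and if $x_0+z$ and all the points $x_k+z$ belong to $G$, then $z\notin Z$. Hence $Z$ is meager. We shall show that it is also nonmeager.

Call $J$ *good* if $Z\cap W_J$ is nonmeager in $W_J$. The empty set is good, since $0\in Z$. Suppose that $J$ is good and $W_J\ne X$. For $z\in Z$, let $I(z)$ be the set of $i$ for which the restrictions $F_k(z)|_{V_i}$ are unbounded in norm. By the Banach–Steinhaus theorem, the $V_i$ with $i\notin I(z)$ cannot sum to $X$. By (2.1), those with $i\in I(z)$ do, and therefore $I(z)\not\subset J$. Consequently there is an index $i\notin J$ such that

$$Z'=\{z\in Z\cap W_J\mid i\in I(z)\}$$

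is nonmeager in $W_J$.

For $z\in Z'$, apply Lemma 1 to the mappings $u\mapsto F_k(z+u)|_{V_i}$ on a small ball in $V_i$. It shows that $\{u\in V_i\mid z+u\in Z\}$ is nonmeager in $V_i$. By the Kuratowski–Ulam theorem [13, Theorem 8.41], the set of pairs $(z,u)$ with $z+u\in Z$ is nonmeager in $W_J\times V_i$.

Addition maps $W_J\times V_i$ continuously and openly onto $W_{J\cup\{i\}}$, so inverse images of meager sets are meager. Thus $J\cup\{i\}$ is good. After finitely many steps we reach a good $J$ with $W_J=X$, which is the desired contradiction.

For the last assertion, suppose that both sums in (2.1) are closed and proper. Then $\Lambda\subset\ker a\cup\ker b$ for some nonzero $a,b\in X^*$. Let $h$ vanish at irrational numbers, and put $h(p/q)=q$ for fractions in lowest terms with $q>0$. The Borel mapping

$$f(x)=h(\langle x,a\rangle)\,b \tag{2.2}$$

satisfies (1.1) with equality, and it is unbounded on every ball. ∎

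## 3. PROOFS OF THEOREM 1 AND ITS COROLLARIES

The first lemma says that a large value at one point forces large values on a set of definite size.

**LEMMA 2.** *Suppose $\delta(\Lambda)\le k<n$, and put $m=n-k$. There exist $c>0$ and a finite family of $m$-dimensional subspaces with the following property. If $f$ is a single-valued, $\Lambda$-monotone mapping on $B(x,r)$, then for some $V$ in the family the set*

$$\{z\in V\mid |z|<r,\ |f(x+z)|\ge c\,|f(x)|\}$$

*has $m$-dimensional outer measure at least $c\,r^m$.*

*Proof.* Let $b$ be a unit vector and $W$ a subspace of dimension $m-1$. By (1.2), there is a unit vector $v\in\Lambda\setminus W$ with $\langle v,b\rangle>0$. The pairs $(b,W)$ form a compact set. Hence there are $\sigma\in(0,1]$ and a finite set $\Lambda_0\subset\Lambda$ of $N$ unit vectors such that, for every unit $b$ and every $W$ of dimension less than $m$, some $v\in\Lambda_0$ satisfies

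$$\langle v,b\rangle\ge\sigma,\qquad\operatorname{dist}(v,W)\ge\sigma. \tag{3.1}$$

Assume $f(x)\ne0$, and put $\rho=r/m$. We choose $v_1,\dots,v_m\in\Lambda_0$, each at distance at least $\sigma$ from the span of its predecessors, so that

$$E_j=\Big\{t\in(0,\rho)^j\ \Big|\ \big|f\big(x+\textstyle\sum_{i\le j}t_iv_i\big)\big|\ge\sigma^j|f(x)|\Big\}$$

has outer measure at least $(\rho/N)^j$. For $j=0$ we regard $E_0$ as a point of measure $1$.

Suppose $v_1,\dots,v_j$ have been chosen, where $j<m$. For $t\in E_j$, let $y=x+\sum t_iv_i$. Choose $v$ as in (3.1), with $b=f(y)/|f(y)|$ and $W=\operatorname{span}\{v_1,\dots,v_j\}$. For $0<s<\rho$,

$$|f(y+sv)|\ge\langle v,f(y+sv)\rangle\ge\langle v,f(y)\rangle\ge\sigma|f(y)|.$$

One and the same $v$ is chosen on a subset $E'\subset E_j$ having at least $1/N$ of the outer measure of $E_j$. Take this $v$ as $v_{j+1}$. Then $E_{j+1}\supset E'\times(0,\rho)$, which completes the induction.

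The mapping $t\mapsto\sum t_iv_i$ onto $V=\operatorname{span}\{v_1,\dots,v_m\}$ multiplies measure by at least $\sigma^m$. Thus $c=(\sigma/(mN))^m$ will do. ∎

If $f$ is a selection of $T$, we may replace $f(x)$ by any $x^*\in T(x)$ before applying the lemma. When (a) holds and $f$ is measurable, the case $k=0$ therefore gives

$$|x^*|\le c^{-2}r^{-n}\int_{B(x,r)}|f|\qquad\big(x^*\in T(x),\ B(x,r)\subset D(T)\big). \tag{3.2}$$

*Proof of Theorem 1.* If (a) fails, the mapping (2.2) violates (b), (c) and (d). Assume (a), and let $f$ be a measurable selection of $T$.

*Proof of* (b). Let $B(x_0,2r)\subset D(T)$. Choose $K$ so that the part of this ball where $|f|>K$ has measure less than $c\,r^n$. Lemma 2 gives $c|x^*|\le K$ whenever $x\in B(x_0,r)$ and $x^*\in T(x)$.

*The associated elliptic system.* Write $\Lambda_0=\{v_1,\dots,v_N\}$ for the set in (3.1), with $k=0$. It is not contained in two hyperplanes, and in particular $N>n$. Define

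$$\mathcal Au=\big(\partial_{v_i}\langle v_i,u\rangle\big)_{i=1}^N,\qquad\text{with symbol}\qquad\mathcal A(\xi)b=\big(\langle v_i,\xi\rangle\langle v_i,b\rangle\big)_{i=1}^N.$$

If $\xi,b\in\mathbb C^n$ are nonzero, then $\mathcal A(\xi)b\ne0$. Otherwise the real solutions of $\langle v,\xi\rangle=0$ and those of $\langle v,b\rangle=0$ would form two proper subspaces covering $\Lambda_0$.

The following facts hold for every first-order, homogeneous operator with constant coefficients whose symbol is injective for all nonzero complex $\xi$.

(F1) The null space of $\mathcal A$ is a finite-dimensional space of polynomials [6, Theorem 2.6].

(F2) If $u$ is locally integrable and $\mathcal Au$ is a Radon measure, then for each ball $B$ of radius $r$ there is a $P$ in the null space with $\int_B|u-P|\le Cr\,|\mathcal Au|(\overline B)$ [9, Proposition 2.5].

(F3) For such $u$ and almost every $x$, there is a matrix $L$ with $\int_{B(x,r)}|u(y)-u(x)-L(y-x)|\,dy=o(r^{n+1})$ [9, Theorem 1.1].

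By (b), $f$ is locally integrable. Each component of $\mu=\mathcal Af$ is a limit of nonnegative difference quotients, and hence is a nonnegative Radon measure. After multiplication by a cutoff function, (F2) and (F3) apply to $f$.

*Proof of* (c). We pass from (F3) to differentiability as in the proof of Aleksandrov's theorem in [8]. Let $x$ and $L$ be as in (F3), and put

$$T_1(z)=T(z)-f(x)-L(z-x).$$

Let $|y-x|\le r$ and $0<\varepsilon<1$. The operator $z\mapsto T_1(z)+\|L\|(z-y)$ is $\Lambda$-monotone. Apply (3.2) to it on $B(y,\varepsilon r)\subset B(x,2r)$. Uniformly in $y$ and in $y^*\in T_1(y)$, we get

$$|y^*|\le\varepsilon^{-n}o(r)+C\|L\|\varepsilon r\qquad(r\to0).$$

Since $\varepsilon$ is arbitrary, $T$ is differentiable at $x$.

*Proof of* (d). Let

$$\Theta=\{x\in D(T)\mid\limsup_{r\to0}\,r^{1-n}|\mu|(B(x,r))>0\}.$$

Take $x\in D(T)\setminus\Theta$, and put $f_r(y)=f(x+ry)$. By (b), there is a constant $K$ such that $|f_r|\le K$ on any given ball once $r$ is small. Moreover $|\mathcal Af_r|(B)\to0$ for every ball $B$.

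By (F1), (F2) and a diagonal argument, some sequence $f_{r_j}$ with $r_j\to0$ converges in $L^1_{\rm loc}(\mathbb R^n)$ to a polynomial. This polynomial is bounded by $K$, so it is a constant $b$. Applying (3.2) to $T-b$, we obtain

$$\sup\{|y^*-b|\mid y^*\in T(B(x,r_j))\}\le c^{-2}\int_{B(0,2)}|f_{r_j}-b|\longrightarrow0.$$

The diameter of $T(B(x,r))$ is monotone in $r$. Hence $T$ is continuous at $x$.

It remains to show that $\Theta$ is rectifiable. We use the following case of a theorem of Arroyo-Rabasa, De Philippis, Hirsch and Rindler [2, Theorem 1.5]. Let $\mathcal B$ be a homogeneous differential operator with constant coefficients, and let $\mu$ be a vector measure with $\mathcal B\mu=0$. Suppose that for each vector $w\ne0$ there is a hyperplane $H$ with $\mathcal B(\xi)w\ne0$ for all $\xi\in H\setminus\{0\}$. Then the restriction of $\mu$ to $\Theta$ is concentrated on an $(n-1)$-rectifiable set $R$.

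Put $M(\xi)=\mathcal A(\xi)^{\mathsf T}\mathcal A(\xi)$, and let $\mathcal B$ have the symbol

$$\mathcal B(\xi)=\det M(\xi)\,I-\mathcal A(\xi)\operatorname{adj}M(\xi)\,\mathcal A(\xi)^{\mathsf T}.$$

This is a homogeneous polynomial. For real $\xi\ne0$, it is a positive multiple of the orthogonal projection whose kernel is the range of $\mathcal A(\xi)$. Therefore $\mathcal B\mu=\mathcal B\mathcal Af=0$.

If $w_i\ne0$, we can take $H=v_i^\perp$, because the $i$th row of $\mathcal A(\xi)$ vanishes for $\xi\in H$. The theorem gives $|\mu|(\Theta\setminus R)=0$. Since the upper density of $|\mu|$ is positive on $\Theta$, it follows that $\mathcal H^{n-1}(\Theta\setminus R)=0$ [16, Theorem 6.9]. ∎

*Proof of Corollary 1.1.* Any $2n-2$ lines lie in two hyperplanes. If two hyperplanes contain $2n-1$ lines, one of them contains $n$ of these lines.

For nonzero matrices $A$ and $B$, the product $(p^{\mathsf T}Aq)(p^{\mathsf T}Bq)$ is a nonzero polynomial in $(p,q)$. Hence some matrix $pq^{\mathsf T}$ is orthogonal to neither $A$ nor $B$. ∎

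*Proof of Corollary 1.2.* Let $\delta(\Lambda)\le k$, and let $f$ be a Borel selection. Suppose that $x_l\to x_0$, $x_l^*\in T(x_l)$, and $|x_l^*|\to\infty$. Take a closed ball $Q\subset D(T)$ of radius $2r$ about $x_0$. After passing to a subsequence, we may assume that $|x_l-x_0|<r$ and that Lemma 2 yields the same subspace $V$ at every $x_l$.

Let $P$ be the orthogonal projection onto $V$. The Borel sets

$$\{Px_l+z\mid z\in V,\ 0<|z|<r,\ |f(x_l+z)|\ge c|x_l^*|\}$$

lie in a bounded part of $V$, and each has measure at least $c\,r^{n-k}$. Some point $p$ therefore belongs to infinitely many of them. Then $f$ is unbounded on $Q\cap P^{-1}(p)$, contrary to hypothesis.

If $\delta(\Lambda)>k$, then $\Lambda\subset b^\perp\cup\ker\pi$ for some $b\ne0$ and some linear surjection $\pi:\mathbb R^n\to\mathbb R^{k+1}$. Let $h$ take the value $j$ at $(j^{-1},j^{-2},\dots,j^{-k-1})$ for $j=1,2,\dots$, and let it vanish elsewhere. An affine hyperplane contains at most $k+1$ of these points. Thus $h(\pi x)\,b$ is $\Lambda$-monotone and bounded on each $k$-dimensional affine subspace, but it is unbounded near $0$.

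Finally, any $n-1$ directions lie in a hyperplane, and $\delta(\Lambda)\le k$ requires $n-k$ further directions outside it. Conversely, $2n-1-k$ directions in general position give $\delta(\Lambda)\le k$. ∎

## 4. PROOFS OF THEOREM 2 AND ITS COROLLARIES

Three directions already force an operator in the plane to be, locally, an additive mapping plus a bounded one. To see this we add up the inequalities (1.1) around a hexagon. Such summation against an equilibrium stress is familiar from the theory of tensegrity frameworks [20].

Put $Q=[-5,5]^2$ and $Q'=[-\frac12,\frac12]^2$.

**LEMMA 3.** *There exist a finite set $F\subset Q$, containing $(0,\frac12)$, and a constant $C$ with the following property. If $f:Q\to\mathbb R^2$ is monotone in the directions $(1,0)$, $(0,1)$, $(1,1)$, then there is an additive function $\varphi:\mathbb R\to\mathbb R$ such that*

$$|f(x)-(\varphi(x_2),-\varphi(x_1))|\le C\max_F|f|\qquad(x\in Q'). \tag{4.1}$$

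*Proof.* With indices modulo $6$, let $p_0,\dots,p_5$ be

$$(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).$$

Then $p_{i-1}+p_{i+1}=p_i$ and $p_{i+1}-p_i=p_{i+2}$. For $j=0,1,2$, put $c_j=-p_j-p_{j+1}$. Let $F$ consist of $0$, $(0,\frac12)$ and the points $c_j+3p_i$, and let $M=\max_F|f|$.

Fix $j$ and $0<t\le3$. The six numbers

$$\eta_i=\langle p_{i+1}-p_i,\ f(c_j+tp_{i+1})-f(c_j+tp_i)\rangle$$

are nonnegative. Summation by parts, followed by monotonicity along the rays from $c_j$, gives

$$\sum_i\eta_i=\sum_i\langle p_i,f(c_j+tp_i)\rangle\le\sum_i\langle p_i,f(c_j+3p_i)\rangle\le9M. \tag{4.2}$$

In particular, $\langle p_{j+2},f\rangle$ varies by at most $9M$ on the segment from $c_j+tp_j$ to $c_j+tp_{j+1}$.

As $t$ varies, these segments sweep out the triangle with vertices $c_j$, $c_j+3p_j$, $c_j+3p_{j+1}$. Each of the three triangles contains $Q'$. Hence, for each of our three directions $v=p_2,p_3,p_4$,

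$$|\langle v,f(x)-f(y)\rangle|\le9M\qquad(x,y\in Q',\ x-y\in\mathbb Rv). \tag{4.3}$$

Write $\alpha\approx\beta$ when $|\alpha-\beta|$ is at most an absolute constant times $M$. Let $f=(f_1,f_2)$, and put $g(s)=f_1(0,s)$ and $h(t)=f_2(t,0)$. The horizontal and vertical cases of (4.3) give

$$f_1(x)\approx g(x_2),\qquad f_2(x)\approx h(x_1)\qquad(x\in Q').$$

Also $g(0)\approx h(0)\approx0$. The diagonal case, applied to $(0,s)$ and $(t,s+t)$, gives $g(s+t)+h(t)\approx g(s)$. Taking $s=0$, we find $h(t)\approx-g(t)$. Therefore

$$g(s+t)\approx g(s)+g(t)\qquad(|s|,\ |t|,\ |s+t|\le\tfrac12). \tag{4.4}$$

The rest is the local form of Hyers's theorem, due to Skof [21]; we include the short argument. Define

$$\tilde g(l/4+u)=l\,g(1/4)+g(u)\qquad(l\in\mathbb Z,\ 0\le u<1/4).$$

By (4.4), $\tilde g(s+t)\approx\tilde g(s)+\tilde g(t)$ for all real $s,t$. By Hyers's theorem [10], $\tilde g\approx\varphi$ for some additive $\varphi$. Using (4.4) again, we get $g\approx\varphi$ first on $[0,\frac12]$ and then on $[-\frac12,0]$. This proves (4.1). ∎

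We shall use Ostrowski's theorem that an additive function bounded on one side on a measurable set of positive measure is linear (see [14]).

*Proof of Theorem 2.* We first show that (i) and (ii) together are equivalent to the following condition.

(\*) *If an additive function $d$ satisfies* (1.3) *for all $s\in S$ and $t\in\mathbb R$, and $d(s)/(1+s^2)$ is bounded below on $S$, then $d=0$.*

Such a function has $d(1)=0$, because $1\in S$. The numbers $s$ that satisfy (1.3) for all $t$ form a field. Indeed, closure under sums and differences is clear, and for two such numbers $s,s'$,

$$d(ss't)=ss'd(t)+t\big(s\,d(s')+s'd(s)\big),\qquad d(t/s)=d(t)/s-t\,d(s)/s^2\quad(s\ne0).$$

Thus (i) makes $d$ a derivation, and (ii) then gives $d=0$.

Conversely, (\*) contains (ii). If $S$ generates a proper subfield $K$, choose a nonzero $K$-linear function $d:\mathbb R\to\mathbb R$ with $d(1)=0$. It vanishes on $S$ and violates (\*).

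Suppose that (\*) fails. Take $d\ne0$ as there, with $d(s)\ge-\gamma(1+s^2)$ on $S$ and $\gamma\ge0$. The mapping

$$f(x)=(d(x_2),-d(x_1))+\gamma x$$

is additive. For $v=(1,s)$ with $s\in S$, we have

$$\langle tv,f(tv)\rangle=t^2\big(d(s)+\gamma(1+s^2)\big)\ge0.$$

For $v=(0,1)$ the same quantity is $\gamma t^2$. Hence $f$ is $\Lambda$-monotone. Since $d(1)=0$ and $d\ne0$, the function $d$ is not linear, and $f$ is unbounded on every disc.

Suppose that (\*) holds, and let $f:Q\to\mathbb R^2$ be $\Lambda$-monotone. Take $\varphi$ from Lemma 3, and put $d(t)=\varphi(t)-\varphi(1)t$. Then

$$f(x)=(d(x_2),-d(x_1))+g(x),$$

where $|g|$ is bounded on $Q'$ by some constant $\kappa$. For $v=(1,s)$ with $s\in S$,

$$\langle v,f(tv)\rangle=d(st)-s\,d(t)+\langle v,g(tv)\rangle. \tag{4.5}$$

The left side is monotone in $t$, and hence is bounded near $t=0$. The additive function $t\mapsto d(st)-s\,d(t)$ is therefore linear. Its value at $1$ is $d(s)$, so (1.3) holds.

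Now compare (4.5) at $t=0$ and at $t=1/(2|v|)$. Monotonicity gives

$$0\le\frac{d(s)}{2|v|}+2\kappa|v|,$$

that is, $d(s)\ge-4\kappa(1+s^2)$. By (\*), $d=0$.

Thus $\varphi$ is linear. Its slope is controlled by (4.1) at the point $(0,\frac12)\in F$. With an absolute constant $C'$, we conclude that

$$\sup_{Q'}|f|\le C'\max_F|f|. \tag{4.6}$$

After translation and dilation, this shows that every selection $f$ of a $\Lambda$-monotone operator $T$ is locally bounded. So is $T$ itself, because

$$\langle v,f(x-tv)\rangle\le\langle v,x^*\rangle\le\langle v,f(x+tv)\rangle \tag{4.7}$$

for $x^*\in T(x)$, $v\in\Lambda$, and all $t>0$ with $x\pm tv\in D(T)$. ∎

*Remark.* Condition (ii) cannot be omitted. If $d$ is a nonzero derivation, the set $S=\{s\mid|d(s)|\le1\}$ contains a nonzero rational multiple of every real number. It satisfies (i) but not (ii).

*Proof of Corollary 2.1.* Suppose that $S$ contains a compact set $K$ such that $\lambda_1K+\dots+\lambda_mK$ has positive measure for some positive numbers $\lambda_i$. If $d$ is as in (\*), then

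$$d\Big(\sum\lambda_is_i\Big)=\sum\big(\lambda_i\,d(s_i)+s_i\,d(\lambda_i)\big)$$

is bounded below for $s_i\in K$. Hence $d$ is linear, and $d=0$. Thus (\*) holds.

For sets of positive dimension we borrow the projection argument of Edgar and Miller [7]. A Borel set of positive dimension contains a compact set $K$ of positive dimension, and $K^m$ has dimension greater than $1$ for large $m$. Almost every linear functional then maps $K^m$ onto a set of positive measure [16, Chapters 8 and 9]. We may choose one with positive coefficients.

For an example of dimension zero, split the positive integers into two sets $N_1,N_2$, each of lower density zero. Let $K_i$ consist of the sums $\sum_{l\in N_i}\varepsilon_l2^{-l}$ with $\varepsilon_l\in\{0,1\}$. Both sets are compact and of dimension zero, and $K_1+K_2=[0,1]$. Take $S=K_1\cup K_2\cup\{1\}$.

Finally, there is an uncountable compact set $P$ of algebraically independent numbers; it can be taken inside the set constructed by von Neumann [18]. The field generated by $S=P\cup\{0,1\}$ omits $\sqrt2$, so (i) fails. ∎

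*Proof of Corollary 2.2.* For the first assertion we use induction on $n$, the case $n=2$ being Theorem 2. By (4.7), translation and dilation, it is enough to bound a selection $f$ on $[-\frac12,\frac12]^n$, assuming that its domain contains $[-5,5]^n$.

Fix $i<j$ and $a=(a_1,a_2)\in F$. Let $E_a$ be the set of points of $[-5,5]^n$ with $x_i=a_1$ and $x_j=a_2$. On the hyperplane $x_i=a_1$, the mapping obtained by deleting the $i$th component of $f$ satisfies the hypothesis in dimension $n-1$. Hence $f_j$ is bounded on the compact set $E_a$. Using the hyperplane $x_j=a_2$, we see that $f_i$ is bounded there as well.

Now apply (4.6) to $(f_i,f_j)$ on each plane parallel to $e_i$ and $e_j$ that meets the cube. The right side is bounded independently of the plane. Thus $f_i$ and $f_j$ are bounded on $[-\frac12,\frac12]^n$, as required.

For the second assertion, choose a countable subfield $K\subset\mathbb R$ such that every line of $\Lambda$ is spanned by a vector of $K^n$. Let $\varphi:\mathbb R\to\mathbb R$ be $K$-linear but not $\mathbb R$-linear. The additive mapping

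$$f(x)=(\varphi(x_2),-\varphi(x_1),0,\dots,0)$$

satisfies $\langle v,f(tv)\rangle=0$ for all $v\in K^n$ and $t\in\mathbb R$. It is therefore $\Lambda$-monotone, and it is unbounded on every ball. ∎

## REFERENCES

1. G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$.* Math. Z. 230 (1999), 259–316.

2. A. Arroyo-Rabasa, G. De Philippis, J. Hirsch and F. Rindler, *Dimensional estimates and rectifiability for measures satisfying linear PDE constraints.* Geom. Funct. Anal. 29 (2019), 639–658; arXiv:1811.01847.

3. R. Balan, P. Casazza and D. Edidin, *On signal reconstruction without phase.* Appl. Comput. Harmon. Anal. 20 (2006), 345–356.

4. Z. M. Balogh, A. Calogero and R. Pini, *On the local boundedness of maximal H-monotone operators.* arXiv:1605.02485.

5. J. M. Borwein and S. Fitzpatrick, *Local boundedness of monotone operators under minimal hypotheses.* Bull. Austral. Math. Soc. 39 (1989), 439–441.

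6. D. Breit, L. Diening and F. Gmeineder, *On the trace operator for functions of bounded $\mathbb A$-variation.* Anal. PDE 13 (2020), 559–594; arXiv:1707.06804.

7. G. A. Edgar and C. Miller, *Borel subrings of the reals.* Proc. Amer. Math. Soc. 131 (2003), 1121–1129.

8. L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions.* CRC Press, Boca Raton, 1992.

9. F. Gmeineder and B. Raiţă, *On critical $L^p$-differentiability of BD-maps.* Rev. Mat. Iberoam. 35 (2019), 2071–2078; arXiv:1802.10364.

10. D. H. Hyers, *On the stability of the linear functional equation.* Proc. Nat. Acad. Sci. U.S.A. 27 (1941), 222–224.

11. T. Kato, *Demicontinuity, hemicontinuity and monotonicity.* Bull. Amer. Math. Soc. 70 (1964), 548–550.

12. ———, *Demicontinuity, hemicontinuity and monotonicity. II.* Bull. Amer. Math. Soc. 73 (1967), 886–889.

13. A. S. Kechris, *Classical descriptive set theory.* Springer, New York, 1995.

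14. M. Kuczma, *An introduction to the theory of functional equations and inequalities.* Second edition, Birkhäuser, Basel, 2009.

15. J. Matoušek and P. Plecháč, *On functional separately convex hulls.* Discrete Comput. Geom. 19 (1998), 105–130.

16. P. Mattila, *Geometry of sets and measures in Euclidean spaces.* Cambridge Univ. Press, Cambridge, 1995.

17. F. Mignot, *Contrôle dans les inéquations variationelles elliptiques.* J. Funct. Anal. 22 (1976), 130–185.

18. J. von Neumann, *Ein System algebraisch unabhängiger Zahlen.* Math. Ann. 99 (1928), 134–141.

19. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators.* Michigan Math. J. 16 (1969), 397–407.

20. B. Roth and W. Whiteley, *Tensegrity frameworks.* Trans. Amer. Math. Soc. 265 (1981), 419–446.

21. F. Skof, *Sull'approssimazione delle applicazioni localmente δ-additive.* Atti Accad. Sci. Torino Cl. Sci. Fis. Mat. Natur. 117 (1983), 377–389.

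22. M. D. Voisei, *The minimal context for local boundedness in topological vector spaces.* arXiv:1207.2997.

23. L. Zajíček, *On the points of multiplicity of monotone operators.* Comment. Math. Univ. Carolinae 19 (1978), 179–189.
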